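# How many phases determine the Gaussian free field? Sharp sampling thresholds and the KT scaling window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\phi$ be the discrete Gaussian free field (GFF) on $\{-n,\dots,n\}^2$ with Dirichlet boundary conditions. Each phase $e^{iT\phi(x)}$ is revealed independently with probability $p$. We ask how small $p$ can be if the macroscopic observables of $\phi$ are to be recovered.

- If $T<2\sqrt\pi$, the threshold lies at order $n^{T^2/2\pi}$ revealed phases.
- If $T=2\sqrt\pi$, there is an all-or-nothing transition at $p\log n=9.06\ldots$, an explicit constant.
- If $T>2\sqrt\pi$, a positive density is needed. As $T\downarrow2\sqrt\pi$, the critical density is asymptotic to $8e^{2\gamma_E}\pi^{-3/2}(T-2\sqrt\pi)$, where $\gamma_E$ is Euler's constant.

Both constants come from one theorem. For $p\to0$ and $T-2\sqrt\pi=O(p)$, reconstruction becomes possible at the scale where the flow $\dot Y=\varepsilon Y-Y^2$, $\dot\varepsilon=2Y^2$ blows up. We derive this flow twice: from an explicit estimator, and from a matching upper bound on the Fisher information.

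## 1. Introduction

### 1.1. Main result

Let $\Lambda_n=\{-n,\dots,n\}^2$. Let $\phi$ vanish on $\partial\Lambda_n$ and have density proportional to $\exp(-\frac12\sum_e(\nabla\phi(e))^2)$. Garban and Sepúlveda [GS] proved that the full collection of phases $e^{iT\phi}$ determines $\phi$ macroscopically for small $T$, and fails to do so for large $T$.

Suppose that only some of the phases are available. Let $S\subset\Lambda_n$ contain each vertex independently with probability $p$. The **data** are $S$ and $(e^{iT\phi(x)})_{x\in S}$. For a non-zero continuous function $f$ on $[-1,1]^2$, put
$$\phi(f)=n^{-2}\sum_x f(x/n)\phi(x),\qquad R_n(f)=\frac{\operatorname{Var}\mathbb E[\phi(f)\mid\text{data}]}{\operatorname{Var}\phi(f)} .$$
We say that there is **reconstruction** if $R_n(f)\to1$ for every such $f$, and **no information** if $R_n(f)\to0$ for every such $f$. Note that $R_n(f)$ is non-decreasing in $p$. Set
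$$\tau=T^2,\qquad \alpha=\frac{T^2}{2\pi},\qquad c_*=\frac\pi4e^{-2\gamma_E}.$$

**Theorem 1.1.** *Fix $T>0$ and let $p=p_n$.*

*(a) Let $T<2\sqrt\pi$. There is reconstruction if $pn^{2-\alpha}\to\infty$, and no information if $pn^{2-\alpha}\to0$.*

*(b) Let $T=2\sqrt\pi$ and*
$$\lambda_*=\frac1{c_*}\int_1^\infty\frac{3u\,du}{u^3+2}=9.06\ldots$$
*There is reconstruction if $\liminf p\log n>\lambda_*$, and no information if $\limsup p\log n<\lambda_*$.*

*(c) For $T>2\sqrt\pi$, let $p_c(T)$ be the infimum of the constant densities for which there is reconstruction, with $\inf\emptyset=\infty$. Then $p_c(T)>0$, and*
$$p_c(T)\sim\frac{8e^{2\gamma_E}}{\pi^{3/2}}\,(T-2\sqrt\pi)\qquad\text{as }T\downarrow2\sqrt\pi .$$

### 1.2. The scaling window

Consider the flow
$$\dot Y=\varepsilon Y-Y^2,\qquad\dot\varepsilon=2Y^2,\qquad Y(0)=1,\quad\varepsilon(0)=\mu. \tag{1.1}$$
The quantity $u=\varepsilon+Y$ satisfies $\dot u=Yu$, and $u^2(2Y-\varepsilon)$ is conserved. Hence the solution exists for all times if $\mu\le-1$, and we then set $\mathcal T(\mu)=\infty$. If $\mu>-1$, it blows up, with $\varepsilon/Y\to2$, at time
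$$\mathcal T(\mu)=\int_{1+\mu}^\infty\frac{3u\,du}{u^3+(1+\mu)^2(2-\mu)} .$$

**Theorem 1.2.** *Let $p$ and $T$ depend on $n$, with*
$$p\to0,\qquad\frac{2-\alpha}{c_*p}\to\mu\in\mathbb R,\qquad c_*p\log n\to\Theta\in[0,\infty].$$

*(a) If $\Theta>\mathcal T(\mu)$, there is reconstruction.*

*(b) If $\Theta<\mathcal T(\mu)$, or if $\mu<-1$, there is no information.*

Thus, for $\mu>-1$, the phases start to be useful at length $\exp\big((\mathcal T(\mu)+o(1))/c_*p\big)$.

**Remark 1.3.** As $\mu\downarrow-1$, one has $\mathcal T(\mu)\sim2\pi\,3^{-5/6}(1+\mu)^{-2/3}$. So the scaling function has an essential singularity with exponent $2/3$, whereas the usual Kosterlitz–Thouless (KT) exponent is $1/2$. This statement takes $p\to0$ first. We make no claim about the exponent at fixed $p$.

### 1.3. Motivations and earlier work

1. *Imaginary chaos.* Aru and Junnila [AJ] proved that the continuum GFF is determined by its imaginary chaos. This gives reconstruction for $p=1$ and $T<2\sqrt\pi$, which was Conjecture 1 of [GS]. Our estimator uses their idea of reading the gradient from pairs of phases and averaging over scales. Near $2\sqrt\pi$ this has to be iterated, with each estimate used to correct the phases at the next stage.

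2. *The KT transition.* The impossibility result of [GS] extends the method of Fröhlich and Spencer [FS], and holds uniformly in the observed phases. It therefore also applies to the integer-valued GFF, whose critical constant is $8\pi$. See [Fa] for the KT line of the Coulomb gas and the preprint [OA] for the discrete Gaussian model. Here the relevant constant is $4\pi$, and the randomness of the phases must be used. We borrow from [FS] the idea of merging charges scale by scale.

3. *Replica predictions.* Flows with a quadratic term like that of (1.1) appear in the replica analysis of the random-phase model [CO] and of charge sharpening [B+]. A modified KT transition in a closely related decoding problem is predicted in [T+]. These arguments are not rigorous, and we do not use them.

4. *Reconstruction on trees.* Janson and Mossel [JM] showed that the second eigenvalue governs reconstruction from very noisy leaves. Our basic comparison of a weak observation with a rare strong one comes from information percolation [PW, AB].

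To our knowledge, the thresholds in Theorems 1.1 and 1.2 have not been determined before.

### 1.4. Idea of the proof

At scale $e^t$, the variable $Y$ is proportional to the signal-to-noise ratio of the sum of the phases in a box. The exponent $2-\varepsilon$ measures the logarithmic variance of the part of the field that is still unknown.

In Section 3 we add up phases in boxes. Their own fluctuations act as noise, which gives the term $-Y^2$. Pairs of phases estimate the gradient, which gives the term $2Y^2$.

In Section 4 we repeatedly replace the data by more informative data. Each sample point becomes a particle, which is removed with a probability determined by the Gaussian noise around it. Particles that meet leave behind Gaussian observations of the gradient. An exact treatment of isolated pairs gives the same two coefficients.

## 2. Preliminaries

We write $\theta=T\phi$. Edges point right or up, a flow is a function on edges, and $\|\cdot\|$ is the $\ell^2$ norm.

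### 2.1. Flows

The potential kernel, normalised by $\Delta\mathfrak a=\delta_0$ and $\mathfrak a(0)=0$, satisfies [LL, Section 4.4]
$$\mathfrak a(x)=\frac1{2\pi}\log\frac{|x|}{r_0}+O(|x|^{-2}),\qquad r_0=\frac{e^{-\gamma_E}}{\sqrt8}.$$
Note that $c_*=2\pi r_0^2$. Let $J^b=\nabla\mathfrak a(\cdot-b)$ be the unit flow out of $b$. By Thomson's principle, a finitely supported flow with divergence $\sum q_i\delta_{b_i}$ satisfies
$$\|J\|^2\ge-\sum_{i,j}q_iq_j\,\mathfrak a(b_i-b_j).\tag{2.1}$$
We write $DJ$ for the differences of $J$ between adjacent parallel edges.

**Lemma 2.1.** *For $\rho\ge4|b-b'|$ large enough, there is a unit flow $J^{b\to b'}=-J^{b'\to b}$ from $b$ to $b'$ with the following properties. It equals $J^b-J^{b'}$ within distance $\rho/2$ of their midpoint, and vanishes beyond distance $\rho$. In between, $|J|+\rho|DJ|\le C|b-b'|/\rho^2$. Its energy is $2\mathfrak a(b-b')+O(|b-b'|^2/\rho^2)$.*

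*Proof.* On the annulus, $J^b-J^{b'}$ has zero divergence and zero flux. It is therefore the rotated gradient of a function on faces, of size $O(|b-b'|/\rho)$. Multiply this function by a smooth cut-off. ∎

### 2.2. Test functions

For $H\in C_c^\infty((-1,1)^2)$, put $h(x)=H(x/n)$ and $F_n=\langle\nabla\phi,\nabla h\rangle$. Then
$$\operatorname{Var}(\phi(f)-F_n)\to\|\nabla((-\Delta)^{-1}f-H)\|_{L^2}^2 .$$
By density, it suffices to study $F_n$.

Let $I$ be the Fisher information at $t=0$ of the data obtained from the field $\psi=\theta+th$. The score of $\psi$ is $F_n/T$, so
$$\tau I=\operatorname{Var}\mathbb E[F_n\mid\text{data}].\tag{2.2}$$

### 2.3. Comparing experiments

Every experiment below is a randomised function of a finite-dimensional Gaussian shift family. We say that an observation **may be replaced** by another, possibly chosen by independent coins, if this does not decrease the expected Fisher information, whatever else is observed. Revealing more is always a valid replacement.

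A **cardioid** on $Z$, of order $\nu\ge1$ and amplitude $a\le1$, outputs an angle $u$ with density $1+a\cos\nu(Z-u)$ relative to the uniform law. Adding fresh $N(0,v)$ noise to $Z$ multiplies $a$ by $e^{-\nu^2v/2}$.

**Lemma 2.2.**

*(i) A cardioid of amplitude $a$ may be replaced by one of amplitude $1$ with probability $a^2$, and by nothing otherwise.*

*(ii) Suppose that $u$ has density $1+f(u)$, where $f$ depends on hidden variables and $\lambda|f|\le\epsilon\le\frac12$, with $\lambda\geq2$. It may be replaced by an output of density $1+\lambda f$ with probability $(1+4\epsilon)/\lambda^2$, and by nothing otherwise.*

*(iii) Conditionally independent cardioids of order $1$ on the same $X$, with amplitudes $\zeta_i\le\zeta\le\frac1{10}$, may be replaced by $X+N(0,1/\kappa)$. Here $\kappa$ is independent and revealed, with*
$$\mathbb E\kappa\le1+\tfrac12(1+2\zeta)\sum\zeta_i^2,\qquad\mathbb E\kappa^2\le C\big(1+\sum\zeta_i^2\big)^2 .$$

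*(iv) If $\|j\|_1\le\mathcal J$, then $\sum_cj(c)X_c+N(0,s)$ may be replaced by independent Gaussian observations of the $X_c$ with precisions $\mathcal J|j(c)|/s$.*

*Proof.* Given the other observations, let $u$ have density $1+\bar f_t(u)$. It adds $\int(\partial_t\bar f)^2/(1+\bar f)$ to the Fisher information. This gives (ii).

For (i), write $\bar f=ag$. The shift $u\mapsto u+\pi/\nu$ changes the sign of $g$. The integral therefore equals $a^2\int(\partial_tg)^2/(1-a^2g^2)$, which is at most $a^2$ times its value at $a=1$.

For (iii), let $m$ be the conditional mean of $e^{iX}$. The $i$-th cardioid adds at most $\zeta_i^2|\partial_tm|^2/(2-2\zeta)$. Let $B$ be a planar Brownian motion. By the Cramér–Rao bound, observing $\sqrt{s}\,e^{iX}+B_1$ adds at least $s|\partial_tm|^2/(1+s)$. So we may replace each cardioid by such an observation, with $s_i=\frac12(1+2\zeta)\zeta_i^2$. Together these amount to one observation with $s=\sum s_i$.

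Now reveal the radial path $\varrho_w=|\sqrt s\,e^{iX}+B_w|$, $w\le1$, and use the skew product, as in [HW]. The final angle is $X+N(0,1/\kappa)$ modulo $2\pi$, where $1/\kappa=\int_0^1\varrho_w^{-2}dw$. Reveal it as a real number. Jensen's inequality gives $\kappa\le\int_0^1\varrho_w^2\,dw$, whose mean is $s+1$ and whose second moment is $O((1+s)^2)$.

For (iv), the corresponding linear combination has noise variance at most $s$. ∎

## 3. Localisation regime

### 3.1. Levels

By [GS, Proposition 2.5], there is a Gaussian field $W'$, independent of $(\theta,S)$, such that $W=\nabla\theta+W'$ is a white noise of variance $\tau$ on the edges. We extend $W$ and $S$ independently to $\mathbb Z^2$.

Call a variable **observable** if it is a function of the data, of $W'$ and of further independent randomness. The last two do not help to estimate $F_n$. For a unit flow $J$ from $b$ to $b'$ in $\Lambda_n$, the variable $\langle J,W\rangle-\theta(b')+\theta(b)$ is observable.

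Fix a small $\eta>0$. We choose a large power of two $K$, and then a small $\delta$, both depending only on $\eta$. Constants written $C_K$ may depend on $K$. The constant $M$ below is absolute.

Tile $\mathbb Z^2$ by square **cells** of side $\ell$, assigning each edge to the cell of its initial vertex. For a flow on a cell, put $\|J\|_*=\ell\max|J|+\ell^2\max|DJ|$. Each cell has $N\le K^2$ **poles**, in the same positions. They lie at distance at least $\ell/\sqrt K$ from other cells and at least $\ell/K$ from each other.

**Definition 3.1.** A **level** of side $\ell$, exponent $\beta\in(0,\frac52]$ and signal $y>0$ consists of a random flow $\xi$ and a complex variable $O_b$ for each pole. With $\sigma=2\pi\beta$, they satisfy the following conditions.

**(L1)** The variables of different cells are i.i.d., and their law is invariant under $(\xi,O)\mapsto(-\xi,\bar O)$. Put $P_b=O_be^{i\langle J^b,\xi\rangle_{\rm cell}}$. In cells inside $\Lambda_n$, both $\xi-W$ and $P_be^{i\theta(b)}$ are observable.

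**(L2)** In a cell, the vector $U=(\ell^{-1}\sum_{e\parallel i}\xi(e))_{i=1,2}$ has covariance $\sigma\,\mathrm{Id}$, and $\|\langle J,\xi\rangle\|_{L^4}\le M\|J\|_*$. For $\|J\|_*\le K^2$,
$$\big|\mathbb Ee^{i\langle J,\xi\rangle}-e^{-\sigma\|J\|^2/2}\big|\le\delta .$$

**(L3)** We have $\mathbb E|O_b|^2\le1$ and
$$\mathbb EO_b=(y/N)^{1/2}(\ell/r_0)^{\beta/2}e^{-\sigma\|J^b\|^2_{\rm cell}/2}.$$
For $\|J\|_*\le K^2$ and distinct poles $b,b'$ of a cell,
$$|\mathbb EO_be^{i\langle J,\xi\rangle}|\le\delta,\qquad|\mathbb EO_b\bar O_{b'}e^{i\langle J,\xi\rangle}|\le\delta .$$

The mean $\mathbb EO_b$ is comparable to $\sqrt y$, up to a factor $C_K$. We can always lower $y$ by scaling the $O_b$ down. For small $p$, an initial level is given by
$$\ell=N=1,\quad\xi=W,\quad P_x=p^{-1/2}\mathbf 1_{x\in S},\qquad\beta=\alpha,\quad y=pr_0^\alpha .$$
For larger $p$ we scale this level down.

Levels with small exponent give reconstruction. Indeed, $TF_n-\langle\nabla h,\xi\rangle$ is observable. By (L1) and (L2), if $\ell/n\to0$,
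$$\operatorname{Var}\langle\nabla h,\xi\rangle=\sigma\|\nabla H\|_{L^2}^2+o(1).\tag{3.1}$$

### 3.2. Correlations

Distances denoted by $r$ or $d$ are measured in cells. We work in a box of $L\times L$ cells and consider monomials
$$\mathcal O=e^{-i\langle J,\xi\rangle}\prod_iP_{b_i}^{q_i}$$
with at most four poles. Here $q_i=\pm$, $P^+=P$ and $P^-=\bar P$.

In all applications, $J$ is a sum of flows $\pm J^b$, flows from Lemma 2.1, and flows that are smooth on the whole box. Its singular part is $\sum q_iJ^{b_i}$. Let $d_i$ be the distance from $b_i$ to the other poles, capped at $L$, and put $e(d)=\min(\delta,1/d)$.

**Lemma 3.2.** *If the poles lie in distinct cells, then*
$$\mathbb E\mathcal O=e^{O_K(\delta^{1/3})}\,e^{-\sigma\|J\|^2/2}\prod_i\Big[(y/N)^{1/2}(\ell/r_0)^{\beta/2}\big(1+O_K(e(d_i)/\sqrt y)\big)\Big].\tag{3.2}$$
*The last error is absent if $J=q_iJ^{b_i}$ on the cell of $b_i$.*

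*Proof.* The expectation factorises over cells, and every factor is real. On a cell at distance $d$ from the poles,
$$\|J\|_*\le\min(K^2,C_K/d),\qquad\ell^2\max|DJ|\le C_K/d^2 .$$
Compare $J$ with a constant flow and expand the characteristic function, using symmetry and (L2). The logarithm of the factor is
$$-\sigma\|J\|_{\rm cell}^2/2+O_K(\min(\delta,d^{-3})).$$
These errors sum to $O_K(\delta^{1/3})$.

On the cell of $b_i$, the flow $J-q_iJ^{b_i}$ has norm at most $\min(K^2,C_K/d_i)$. By (L3) and Cauchy–Schwarz, the factor is $\mathbb EO_{b_i}+O_K(e(d_i))$. ∎

When $J$ has divergence $\sum q_i\delta_{b_i}$, combining (3.2) with (2.1) gives
$$|\mathbb E\mathcal O|\le C\prod_i\big(\sqrt{y/N}+C_Ke(d_i)\big)\prod_{i<j}r_{ij}^{\,\beta q_iq_j}.\tag{3.3}$$
Here $C$ is absolute, and $C=1+O_K(\delta^{1/3})$ for two poles.

If two poles share a cell, we bound the factor of that cell by (L3) and subtract its energy in (2.1). Then (3.3) holds with a constant $C_K$, with their two factors and $r_{ij}$ replaced by $1$. We gain a factor $\delta$ if these poles are distinct and have opposite signs. If they coincide and have opposite signs, (3.3) for the remaining poles holds with no loss.

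### 3.3. One stage

**Proposition 3.3.** *Let $\beta_0\in(0,1]$. There are $y_*,L_*,\vartheta_0$, depending on $\eta$ and $\beta_0$, with the following property. Take a level with $\beta\ge\beta_0$ and $y\le y_*$, and a power of two $L\ge L_*$. Put*
$$X=2\pi y\int_1^Lr^{1-\beta}dr,\qquad\vartheta=\begin{cases}1&\text{if }\beta\ge1,\\ \vartheta_0&\text{otherwise.}\end{cases}$$
*Then there is a level of side $L\ell$, with $\sigma'=\sigma-\gamma$ and any signal*
$$y'\le\min\Big(y_*,\ (1-\eta)\frac{yL^{2-\beta}}{\vartheta+X}\Big).\tag{3.4}$$
*One can always take $\gamma=0$. Suppose moreover that $|2-\beta|\le By$, that $t:=y\log L\in[\eta,2]$, and that $4\le Q\le1/\eta$. Then one can take any*
$$0\le\gamma\le\pi\sigma^2yt\;\frac{e^{-C/Q^2}}{1+C(B,Q)\,t}.\tag{3.5}$$
*The constants in (3.5) do not depend on $\eta$ or $\beta_0$.*

*Proof.* Let $\mathbf B$ be a new cell, of side $\ell'=L\ell$. Let $U_{\mathbf B}$ be its vector $U$ for the old flow $\xi$.

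**Step 1: new poles.** Cut $\mathbf B$ into $K^2$ squares. The new poles are the central vertices $c$ of those squares that lie at distance at least $\ell'/\sqrt K$ from $\partial\mathbf B$. There are $N'=K^2(1-O(K^{-1/2}))$ of them. Using Lemma 2.1 with $\rho=\ell'/(2\sqrt K)$, define
$$\mathcal M_c=\frac K{L\sqrt N}\sum_{b\in\text{square of }c}P_b\,e^{-i\langle J^{b\to c}+J^c,\,\xi\rangle_{\mathbf B}} .$$
The flow in the exponent equals $J^b$ near $b$, and has energy $\|J^c\|^2_{\mathbf B}+O(K^{-1/2})$. So (3.2) gives
$$\mathbb E\mathcal M_c=\big(1+O(K^{-1/2})+O_K(\delta^{1/3})\big)\,(yL^{2-\beta}/K^2)^{1/2}(\ell'/r_0)^{\beta/2}e^{-\sigma\|J^c\|_{\mathbf B}^2/2}.$$

By (3.3),
$$\mathbb E|\mathcal M_c|^2\le1+(1+\tfrac\eta{10})X+C_K\delta+C_K\sum_{r\ge1}e(r)^2r^{1-\beta}.$$
This is at most $(1+\eta/5)(\vartheta+X)$. We let $O'_c$ be the multiple of $\mathcal M_c$ whose mean is the one prescribed by (L3). Since $\gamma=O(y_*)$, replacing $\sigma$ by $\sigma'$ changes that mean by a factor $1+O_K(y_*)$. Hence (3.4) ensures $\mathbb E|O'_c|^2\le1$.

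Now let $\|J\|_*\le K^2$ on $\mathbf B$. Formula (3.2) gives
$$|\mathbb EO'_ce^{i\langle J,\xi\rangle}|\le C_K\big(\sqrt{y'}+L^{-\beta/2}\big).$$
For $c\ne c'$, only a fraction $C_Kr/L$ of the old poles lie within distance $r$ of another square. Summing (3.2) over pairs therefore gives
$$|\mathbb EO'_c\bar O'_{c'}e^{i\langle J,\xi\rangle}|\le C_K\big(y'+L^{-\beta_0/2}\big).$$
Both bounds are below $\delta/2$ for suitable $y_*$ and $L_*$.

**Step 2: a gradient statistic.** Assume the hypotheses of (3.5), and fix a unit vector $\mathbf e$. Consider ordered pairs of old poles with $r=(b'-b)/\ell$ and $1/y\le|r|\le yL$. Take $\rho=Q|b-b'|$ in Lemma 2.1, and keep the pairs whose flow is supported in $\mathbf B$. Put
$$\mathcal O_{bb'}=\bar P_bP_{b'}e^{i\langle J^{b\to b'},\xi\rangle},\qquad\lambda_{bb'}=(\mathbf e\cdot r)|r|^{-\beta},\qquad\mathcal S_{\mathbf e}=-i\sum\lambda_{bb'}\mathcal O_{bb'} .$$
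The statistic $\mathcal S_{\mathbf e}$ is real, observable, and odd under the symmetry in (L1). Moreover,
$$\Sigma:=\sum\lambda_{bb'}^2\ge(1-\eta)\,e^{-2Bt}\,\pi N^2L^2\log L .$$

By (3.2), $\mathbb E\mathcal O_{bb'}=(y/N)|r|^{-\beta}e^{O(Q^{-2}+\eta)}$. Inserting the vector $U$ of an old cell without poles multiplies this expectation by
$$i\operatorname{Cov}(U,\langle J,\xi\rangle)+O_K(\|J\|_*^3),\qquad J=J^{b\to b'}.$$
For either of the two cells with poles, the multiplier is $O_K(y^{-1/2})$. The total vector of a unit flow from $b$ to $b'$ is $b'-b$. So the multipliers sum to
$$i\sigma r+O_K(y^{-1/2}+\log|r|).$$
Since $|r|\ge1/y$, we obtain
$$\mathbb E[\mathcal S_{\mathbf e}\,\mathbf e\cdot U_{\mathbf B}]=\frac{\sigma y\Sigma}{NL}\,e^{O(Q^{-2}+\eta)}.\tag{3.6}$$

**Step 3: its variance.** We claim that
$$\operatorname{Var}\mathcal S_{\mathbf e}\le\Sigma\,(1+C(B,Q)t).\tag{3.7}$$
Identical pairs contribute at most $\Sigma$. In this step constants may depend on $B$ and $Q$. As $L^{|2-\beta|}\le e^{2B}$, we may replace $\beta$ by $2$ in the error terms.

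Take pairs $(b_1,b_2)$ and $(b_3,b_4)$ whose lengths lie in dyadic classes $R\ge R'$. Let $d$ be one plus the distance between the pairs. The product of their weights is $O(1/RR')$, and their covariance vanishes if $d>CR$. There are three cases.

*The pairs are far apart, $d\ge CR'$.* Write $\varphi$ for the characteristic function of a cell. By (L2), the Hessian of $\log\varphi$ is bounded, so
$$|\log\varphi(J+J')-\log\varphi(J)-\log\varphi(J')|\le C_K\|J\|_*\|J'\|_* .$$
Summed over the cells without poles, this is $O_K(R'/d)$. The cells of $b_3$ and $b_4$ give relative errors $O_K(y^{-1/2}/d)$, which are smaller. Hence the covariance is at most
$$C_Ky^2(RR')^{-2}R'/d.\tag{3.8}$$
For $d<CR'$, the product of the two means obeys the same bound. These terms sum to $C_KL^2y^2$ for each choice of $(R,R')$.

*The pairs are close, and $R'$ is much smaller than $R$.* Only one pole of the long pair is near the short pair. By (3.3), the mixed moment is at most $C_KyR^{-2}(y+d^{-2})d^{-2}$. These terms sum to $C_KL^2yR'/R$.

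*The pairs are close, and $R'$ is comparable to $R$.* If two poles of the same sign are within a small multiple of $R$, then (3.3) gives (3.8) again. Otherwise it gives $CG(b_1,b_3)G(b_2,b_4)$, with $C$ independent of $K$. Here $G(b,b)=1$, $G=C_K\delta$ for distinct poles of one cell, and
$$G=\big(y/N+C_Ke(r)^2\big)\min(1,r^{-2})$$
otherwise. The sum of $G(b,b')$ over $b'\ne b$ within distance $L$ is at most $C(t+\eta)\le Ct$.

Relative to $\Sigma$, the first two cases contribute $O_K(y)\le C\eta$, and the third contributes $Ct$. This proves (3.7).

**Step 4: the correction.** Let $V=\mathbb E[U_{\mathbf B}\mid\mathcal S_{\mathbf e_1},\mathcal S_{\mathbf e_2}]$, where $\mathbf e_1,\mathbf e_2$ are the coordinate vectors. The statistic $\mathcal S_{\mathbf e}$ is linear in $\mathbf e$. So (3.6) and (3.7) show that $\mathsf C:=\operatorname{Cov}V\ge\gamma\,\mathrm{Id}$ for every $\gamma$ satisfying (3.5).

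Let $V'$ be $\gamma\mathsf C^{-1}V$ plus an independent Gaussian vector of covariance $\gamma\,\mathrm{Id}-\gamma^2\mathsf C^{-1}$. Then
$$\operatorname{Cov}V'=\gamma\,\mathrm{Id},\qquad\operatorname{Cov}(U_{\mathbf B}-V')=(\sigma-\gamma)\,\mathrm{Id}.$$
Define $\xi'$ on $\mathbf B$ by subtracting the constant flow $V'/\ell'$ from $\xi$. When $\gamma=0$, take $V'=0$. Since $V'$ is observable and odd, (L1) holds.

For a flow $J$ on $\mathbf B$, the variable $\langle J,\xi\rangle$ is a sum of $L^2$ independent terms, each of $L^4$ norm $O(M\|J\|_*/L)$. Its variance is $\sigma\|J\|^2+O(M^2\|J\|_*^2/L)$. For large $L$, its $L^4$ norm is therefore at most an absolute constant times $\|J\|_*$, and its characteristic function is within $O_K(1/L)$ of the Gaussian one.

By Jensen's inequality, $\|V'\|_{L^4}$ is also bounded by an absolute constant. This fixes $M$. Finally, passing from $\xi$ to $\xi'$ changes the expectations in (L2) and (L3) by $O_K(\sqrt\gamma)$. Thus (L2) and (L3) hold. ∎

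### 3.4. Iteration

Write $\varepsilon=2-\beta$.

**Lemma 3.4.** *Take a level with $\varepsilon>0$ and $y\ge\min(\varepsilon/100,y_*)$. One can reach a level of exponent below $\beta_0$ while multiplying the side by at most $C(\eta,\beta_0)e^{C_0/\varepsilon}$. The constant $C_0$ is absolute.*

*Proof.* Lower $y$ to $\min(\varepsilon/100,y_*)$. Apply Proposition 3.3 with $Q=4$, $t\in[1,2]$ and $\gamma\le y$. We have $L^\varepsilon\ge e^{100}$ and $X\le L^\varepsilon/15$. If $\beta<1$, then also $L^\varepsilon\ge15\vartheta_0$, provided $y_*$ is small. So (3.4) allows $y'=\min(2y,y_*)$, and the hypothesis is reproduced.

As long as $\varepsilon\le100y_*$, we have $B=100$. Each stage then multiplies $\varepsilon$ by an absolute factor $1+c$, and has $\log L\le200/\varepsilon$. Afterwards $B\le2/y_*$, so a bounded number of stages of bounded length remain. ∎

**Reconstruction in Theorem 1.1(a).** Start from the initial level, with $\beta_0<\alpha$. Apply Proposition 3.3 with $\gamma=0$ and with $L$ a large multiple of $p^{-1/(2-\alpha)}$. Lemma 3.4 then applies. We obtain exponent below $\beta_0$ at side $O(p^{-1/(2-\alpha)})=o(n)$, and (3.1) concludes.

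**Proof of Theorem 1.2(a).** Put $Y=2\pi y$, and measure both $Y$ and $\varepsilon$ in units of $c_*p$. The initial level has $(Y,\varepsilon)\to(1,\mu)$.

Use stages with $c_*p\log L=\Delta+o(1)$, and take $\eta=\Delta^2$. Since $\sigma\to4\pi$, (3.4) and (3.5) allow
$$Y'=Y+\Delta(\varepsilon Y-Y^2)+O(\Delta^2),\qquad\varepsilon'=\varepsilon+2\Delta Y^2e^{-C/Q^2}+O(\Delta^2).$$
This is an Euler scheme for (1.1).

Given a large $A$, choose a time before $\mathcal T(\mu)$ at which $\varepsilon>A$ and $Y>\varepsilon/3$. Choose $Q$ large, then $\Delta$ small, then $p$ small. We reach a level with these two properties, and Lemma 3.4 applies to it. For every $\beta_0$, we thus obtain exponent below $\beta_0$ at side at most
$$C(\eta,\beta_0)\exp\Big(\frac{\mathcal T(\mu)+C_0/A}{c_*p}\Big).$$
For large $A$ this is $o(n)$, and (3.1) concludes. ∎

The stages before Lemma 3.4 can be run with $\beta_0=1$. So, once $p$ is small enough, the same construction gives reconstruction for *fixed* $p$ and $T$ as $n\to\infty$. Taking $\mu>-1$ close to $-1$ proves the upper bound on $p_c$ in Theorem 1.1(c).

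## 4. Delocalisation regime

We now bound the Fisher information $I$ in (2.2). Notation is local to this section. Fix a large $K=2^d$, and put
$$D=10d,\qquad k_0=3D,\qquad s_0=K^{-3}\le\tau/8 .$$

The construction runs in steps $k=1,2,\dots$ and has a last *pairing step* $k_*$. Either $k_*=0$, or we are in the window, where $\alpha-2=O(p)$, $k_*=O(1/p)$ and $p\to0$ with $K$ fixed. Constants $C$ may depend on $K$, $T$ and $H$. Constants $C_0$, and those in $O(K^{-a})$, do not depend on $K$.

### 4.1. Wires and particles

Put $m=\lceil2\log_2(1/p)\rceil$. For each $k_0\le l\le k_*$, tile the plane by **blocks** $B$ of side $2^{l+m}$. Each block carries an independent standard Gaussian vector $g_B\in\mathbb R^2$.

The **coordinates** $\Psi(c)$ are the gradients $\nabla\psi(e)$ and the components of the $g_B$. Each has a direction, horizontal or vertical, and a **territory**. The territory is the edge itself, or the tripled block $3B$.

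A **wire** is an observation with independent Gaussian noise of some precision $\kappa$. It observes one of the following:

- (W1) a coordinate;
- (W2) the difference between a coordinate whose territory meets $3B$ and the parallel component of $g_B$;
- (W3) a variable $r\cdot g_B$;
- (W4) the parameter $t$.

We write the observed quantity as $\langle\lambda,\Psi\rangle$, with $\lambda=0$ in the last case.

A **particle** sits at a sample point $x$ and carries a cluster $\mathcal C_x\subset S$. It has a variable
$$Z_x=\psi(x)+\langle j_x,\Psi\rangle+b_xt+n_x,$$
where $n_x$ is an independent centred Gaussian, its *private noise*. We observe either $e^{iZ_x}$ or a cardioid of amplitude $1$ on $Z_x$.

The following invariants hold at the start of step $k$.

- Particles are $2^{k-1}$-separated, and $\mathcal C_x\subset B(x,2^k)$.
- The vector $j_x$ only involves coordinates whose territory meets $B(x,2^k)$.
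- $\|j_x\|_1\le C_02^k$ and $|b_x|\le C_02^k\|\nabla h\|_\infty$.
- $\operatorname{Var}n_x\ge s_0/|\mathcal C_x|$.

A particle may **sleep** until a later step. The bounds on $j_x$ and $b_x$ then refer to that step.

**Conversion.** Suppose that $e^{iZ_x}$ is observed and that $\operatorname{Var}n_x=s_0+v$ with $v\ge2\log K$. Keep private variance $s_0$, and use
$$1+2\sum_{\nu\ge1}e^{-\nu^2v/2}\cos\nu u=\sum_{\nu\ge1}\pi_\nu\Big(1+\frac{2e^{-\nu^2v/2}}{\pi_\nu}\cos\nu u\Big),$$
where $\pi_1=1-1/K$ and $\pi_\nu=2^{1-\nu}/K$ for $\nu\ge2$. Reveal $\nu$ and apply Lemma 2.2(i). The particle either disappears or becomes a cardioid. It has order $1$ with probability $4e^{-v}/\pi_1$. We convert a particle whenever this is possible.

A particle is **clean** if it is a cardioid of order $1$ and has never merged.

### 4.2. Extracting noise

A **test vector** $\hat w$ consists of a function $w$ vanishing on $\partial\Lambda_n$ and of vectors $w_B\in\mathbb R^2$. It takes the value $\nabla w(e)$ on edge coordinates, and the components of $w_B$ on block coordinates. Put
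$$\mathcal L\hat w=\tau^{-1}\nabla w+(w_B)_B+\sum_{\rm wires}\kappa\langle\lambda,\hat w\rangle\lambda,\qquad\mathcal E(\hat w)=\langle\hat w,\mathcal L\hat w\rangle .$$
Its **load** at step $k$ is
$$A(\hat w)=2^{-k}\Big(\sum_B\|w_B\|_1+\sum_{\rm wires}\kappa|\langle\lambda,\hat w\rangle|\,\|\lambda\|_1\Big).$$

Let $n_\lambda$ denote the noise of a wire, and define
$$\chi(\hat w)=\tau^{-1}\langle\nabla w,\nabla\theta\rangle+\sum_Bw_B\cdot g_B-\sum_{\rm wires}\kappa\langle\lambda,\hat w\rangle n_\lambda .$$
Computing covariances shows that $\chi(\hat w)$ is independent of all wires, that its variance is $\mathcal E(\hat w)$, and that
$$\operatorname{Cov}(\chi(\hat w),Z_x)=w(x)+\langle j_x,\hat w\rangle .$$
Moreover,
$$\chi(\hat w)=\langle\mathcal L\hat w,\Psi\rangle-t\tau^{-1}\langle\nabla w,\nabla h\rangle+(\text{a linear function of the wire outputs}).\tag{4.1}$$

Suppose that the covariance above is $1$ for $x$ and $0$ for all other particles. Write
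$$Z_x=(Z_x-\chi/\mathcal E)+\chi/\mathcal E .$$
The last term is independent of the first, of the wires and of the other particles. It is therefore fresh noise, of variance $1/\mathcal E$.

Known shifts can be removed from a phase or from a cardioid. So by (4.1), the first term is again a particle variable, with $j_x$ replaced by $j_x-\mathcal L\hat w/\mathcal E$ and $b_x$ changed accordingly. We call this **extraction**. With two test vectors, we subtract in the same way the orthogonal projection onto their two variables $\chi$.

### 4.3. The dynamics

Initially, each point of $S\setminus\partial\Lambda_n$ is a particle with $Z_x=\psi(x)$. Call it *isolated* if it is farther than $2^{k_0+3}$ from $\partial\Lambda_n$ and from all other sample points.

For the non-isolated points, replace $\theta(x)$ by $\theta(x)+\Delta\theta(x)/8$ plus private noise of variance $\tau/8$, keeping the shift $th(x)$. This is valid. Indeed, on these points the covariance removed is the restriction of $\tau(1/4+\Delta/64)\ge\tau/8$, and covariances with isolated points do not change.

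For an isolated point, extract noise using the normalised Green function of $B(x,2^{k_0}-2)$. This gives private variance
$$\alpha\log(2^{k_0}/r_0)+O(2^{-k_0}).$$
Convert if possible. The particle then sleeps until step $k_0$.

Step $k$ consists of four operations.

**1. Grounding.** If $x$ is within $2^{k+2}$ of $\partial\Lambda_n$, write $\psi(x)$ as a sum of gradients along a shortest path to the boundary. Reveal $Z_x$, split it into wires by Lemma 2.2(iv), and remove the particle.

**2. Merging.** Choose a maximal $2^k$-separated set of leaders among the particles, by the following local rule. Tile the plane by squares of side $2^{k-2}$ and colour them periodically with $8\times8$ colours. Go through the colours in order, and make a particle a leader if no leader is yet at distance less than $2^k$. Every other particle joins its nearest leader.

Consider a group $x_1,\dots,x_q$ with $q\ge2$ and leader $x$. Reduce the private variances to $s_0/|\mathcal C_{x_i}|$. Let $\bar Z$ be the average of the $Z_{x_i}$ with weights $|\mathcal C_{x_i}|$. Reveal $e^{i\bar Z}$ and the differences $Z_{x_i}-\bar Z$.

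The private noise of $\bar Z$ is independent of these differences. It becomes the variable of a particle at $x$, which carries the union of the clusters. The differences can be simulated from independent copies of the observations $Z_{x_i}-\psi(x)$, each with its own new noise. We split those into wires by Lemma 2.2(iv), using shortest paths from $x$ to $x_i$.

**3. Pairing, for $k_0\le k\le k_*$.** This applies to two awake clean particles at distance in $[K2^k,2K2^k)$. We require that there be no other particle and no boundary point within $2^{k+2D}$. The operation is described in Section 4.4.

**4. Smoothing, for $k\ge k_0$.** Let $x$ be awake and untouched by the first three operations, with no other particle within $2^{k+3}$. Let $w$ equal $1$ on $B(x,2^k+2)$, vanish outside $B(x,2^{k+1}-2)$, and be affine in $\log|\cdot-x|$ in between. If $3B$ lies in that annulus, let $w_B$ be the gradient of this profile at the centre of $B$. Otherwise let $w_B=0$. Then
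$$\|\nabla w\|^2=\frac{2\pi}{\log2}+O(2^{-k}).$$
If $A(\hat w)\le1$, extract the noise, whose variance is $v=1/\mathcal E(\hat w)$. For a phase, add it to the private noise. A cardioid of order $\nu$ is kept with probability $e^{-\nu^2v}$, by Lemma 2.2(i).

In operation 4, $\hat w$ vanishes on every coordinate used by any particle, so extraction is legitimate. The condition on the load gives $v\ge1/C_0$ and $\|\mathcal L\hat w\|_1/\mathcal E\le C_02^k$. The two territories in a wire (W2) meet, so the support condition is also preserved. Hence the invariants hold at the next step.

In Lemma 2.2(iv) we always take $\mathcal J=C2^k$. Operations 1 and 2 then create total precision at most $C4^k$ on coordinates, and $C4^k/n^2$ on $t$, for each sample point involved.

### 4.4. An isolated pair

Let $x_1,x_2$ be as in operation 3, and put $\varrho=|x_1-x_2|$. Let $w_i$ be the function $\alpha\log(\rho/|\cdot-x_i|)$, truncated at the radii $2^k+2$ and $\rho=2^{k+D}-4K2^k$. Modify it within distance $2^{k-D+1}$ of the other particle, so that it is constant within distance $2^{k-D}$. Take all $w_B=0$. If either load exceeds $\sqrt p$, we do not pair the particles.

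Otherwise let $B$ be the block of step $k$ that contains $x_1$, and put
$$\zeta_0=\tfrac12(2^k/\varrho)^2\asymp K^{-2}.$$

**Lemma 4.1.** *The pair may be replaced by wires and by at most one particle. That particle sits at $x_1$, carries only $x_1$, and sleeps until step $k+D$. It is a cardioid of order $1$ or $2$. The probability that it exists and is clean is at most*
$$2^{-\alpha D}\big(2-\zeta_0+O(K^{-3})\big).\tag{4.2}$$
*The wires (W2) and (W4) have total precision at most $C4^k$ and $C4^k/n^2$ respectively. The wires (W3) of all pairs in $B$ form a precision matrix $M_B=\sum\kappa\,rr^{\mathsf T}$. Its conditional mean is*
$$O_K(4^k)+\sum_{\rm pairs}\Big(\tfrac12\zeta_0^2(x_1-x_2)(x_1-x_2)^{\mathsf T}+O(K^{-3}4^k)\Big)$$
*or smaller, and $\|M_B\|_{L^2}\le C|B|$.*

*Proof.* Let $\Gamma$ be the covariance matrix of $\chi(w_1),\chi(w_2)$. Up to $O(K^{-3})$, its diagonal entries are $\alpha D\log2$ and its off-diagonal entry is $\alpha\log(2^{k+D}/\varrho)$. Its inverse is bounded.

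The matrix $P_{ij}=\operatorname{Cov}(Z_{x_i},\chi(w_j))$ has the same diagonal, up to $O(K^{-3})$. It equals $\Gamma+O(1/K)$, because $\|j_{x_i}\|_1\le C_02^k$ and $|\nabla w_j|\le C_0/\varrho$ near the other particle. The extracted noise therefore has covariance
$$\mathsf C=P\Gamma^{-1}P^{\mathsf T}=\Gamma+O(1/K),\qquad\mathsf C_{ii}\ge P_{ii}^2/\Gamma_{ii}\ge\alpha D\log2-O(K^{-3}).$$

Let $Z_1,Z_2$ be the variables that remain. Averaging over the extracted noise, the two outputs have joint density
$$1+\sum_ia_i\cos(Z_i-u_i)+\zeta\cos\omega+\zeta'\cos(Z_1+Z_2-u_1-u_2).$$
Here $\omega=Z_1-Z_2-u_1+u_2$, and
$$a_i^2\le2^{-\alpha D}(1+O(K^{-3})),\qquad\zeta=\zeta_0(1+O(1/K)),\qquad\zeta'\le a_1a_2 .$$

Thus $u_1-u_2$ is a cardioid of amplitude $\zeta$ on $Z_1-Z_2$. Given this output, $u_1$ has density $1+f$, where
$$f=\frac{\operatorname{Re}\big[(a_1+a_2e^{-i\omega})e^{i(Z_1-u_1)}\big]+\zeta'\cos(2(Z_1-u_1)-\omega)}{1+\zeta\cos\omega}=O(K^{-10}).$$
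Apply Lemma 2.2(ii) with $\lambda=K^6$. The output $u_1$ is kept with probability $(1+O(K^{-4}))K^{-12}$.

*If $u_1$ is kept*, reveal $Z_1-Z_2$. Then $\omega$ is known. It is an independent variable of density $1+\zeta\cos\omega$. Up to known shifts, $u_1$ is now a mixture of cardioids of orders $1$ and $2$ on $(Z_1+Z_2)/2$, to which we give the weights $1-K^{-3}$ and $K^{-3}$.

The private noise of this average is independent of $Z_1-Z_2$ and has variance $s_0/2$. We restore variance $s_0$ by multiplying the amplitudes by $1+O(s_0)$. Then we apply Lemma 2.2(i). Altogether, a clean particle is produced with probability
$$(1+O(K^{-3}))\int_0^{2\pi}\frac{|a_1+a_2e^{-i\omega}|^2}{1+\zeta\cos\omega}\frac{d\omega}{2\pi}=(1+O(K^{-3}))(a_1^2+a_2^2-a_1a_2\zeta).$$
This proves (4.2). The invariants for step $k+D$ hold because $P\Gamma^{-1}$ is bounded and $\|\nabla w_i\|_1\le C_02^{k+D}$.

*It remains to turn the observation of $Z_1-Z_2$ into wires.* Write
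$$Z_1-Z_2=\langle j,\Psi\rangle+bt+N(0,2s_0).$$
Let $\tilde r\in\mathbb R^2$ be the sum of the coefficients of $j$ in each direction. Gradients of finitely supported functions have zero sum, so $\tilde r=x_1-x_2+O(2^k)$. Round $\tilde r$ to a point $r$ of $K^{-5}2^k\mathbb Z^2$.

In both cases, we observe with noise variance $s_0$ the quantity
$$\langle j,\Psi\rangle+bt-r\cdot g_B=\sum_cj(c)\big(\Psi(c)-g_B(\operatorname{dir}c)\big)+(\tilde r-r)\cdot g_B+bt .$$
Split the noise into three equal parts and use Lemma 2.2(iv). This gives wires (W2), (W3) and (W4). The wire (W3) contributes $O(K^{-7}4^k)$ to $M_B$.

If $u_1$ was kept, we also observe $r\cdot g_B$ with noise variance $s_0$. This allows us to simulate $Z_1-Z_2$, and its expected contribution to $M_B$ is $O(K^{-7}4^k)$.

If $u_1$ was not kept, it suffices to add a cardioid of amplitude $\zeta$ on $r\cdot g_B$. Apply Lemma 2.2(iii) to all the cardioids with the same $B$ and $r$. The additive constant $1$ in that lemma is paid only once for each of the $O_K(1)$ values of $r$. This gives the stated mean. The $L^2$ bound follows because $B$ contains at most $C4^m$ particles. ∎

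### 4.5. Counting particles

The rules for positions, types and wires on coordinates depend only on $S$ and on independent coins. Run them on $\mathbb Z^2$, without grounding.

This system is local. The history of a sample point up to step $k$ depends only on the randomness within distance $2^{k+K_0}$, where $K_0=K_0(K)$. Indeed, a matrix $M_B$ is used only when $3B$ lies inside a smoothing annulus. Blocks larger than the current annuli have no influence on the particles. The law of the histories up to step $k$ is therefore periodic, with period $2^{k+2}$.

The **density** of a random set at step $k$ is its mean number of points per area $4^k$. A sample point is **alive** while it belongs to a cluster. Let $\rho_k$ be the density of points alive at the start of step $k$, with $\rho_k=4^kp$ for $k\le0$. Let $\mu_k$ be the density of points involved in a merger at step $k$.

After $D'=O(\log K)$ smoothings, any particle is a cardioid. Put
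$$K_1=K_0+D'+3D+10,\qquad k_1=k_0+3K_1,\qquad\hat\rho_k=\rho_{k-2K_1}.$$

An **intruder** for $s$ at step $k$ is a point alive at step $k-K_1$ whose distance from $s$ lies between $2^{k-K_1-2}$ and $2^{k+3D}$. Both points are then alive at step $k-2K_1$, and these two events are independent. Hence
$$\text{alive points with an intruder have density at most }C\hat\rho_k^2.\tag{4.3}$$
By separation, a point involved in a merger or in a pairing has an intruder.

**The Fisher information.** In $\Lambda_n$, every particle has disappeared by step $\lceil\log_2n\rceil$. Only wires remain. Reveal $\theta$ and all the $g_B$. The information is then at most the total precision on $t$, plus $C/n^2$ times the total precision of the wires (W1) and (W2).

A sample point at distance about $2^k$ from the boundary behaves as in $\mathbb Z^2$ until step $k-C$, and is grounded by step $k+C$. So (4.3) gives
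$$I\le C\sum_{k\le\log_2n+C}\big(\hat\rho_k^2+\rho_k2^k/n\big).\tag{4.4}$$

**Survival.** For a block $B_l$ of step $l$, define
$$\bar\kappa_k=\sum_{l\le k-2m}\frac{\|\mathbb EM_{B_l}\|}{|B_l|},\qquad\varepsilon_k=2-\frac\alpha{1+\tau\bar\kappa_k},\qquad q_k=2^{\varepsilon_k-2}+C_02^{-k}.$$
When $k_*>0$, we assume as an induction hypothesis that
$$\rho_l\le Mp\quad\text{for }l\le\min(k,k_*),\tag{4.5}$$
where $M$ is fixed as $p\to0$. Then $\bar\kappa_k=O(p)$. Put $e_k=\sum_{l\le k}\mu_l+p^{5/4}\mathbf 1_{k_*>0}$.

**Lemma 4.2.** *Let $k\ge k_1$. For each $s$ there is a variable $\mathcal R\ge0$ whose conditional mean, given the history of $s$ up to step $k-K_1$, is at most $Ce_k$, and for which the following holds. If $s$ is alive at step $k$ and has no intruder, it survives this step with conditional probability at most $q_k+\mathcal R$. In the window, this improves to $\frac18+\mathcal R$ for a cardioid of order at least $2$. Consequently,*
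$$\rho_{k+1}\le4q_k\rho_k+C\hat\rho_k(\hat\rho_k+e_k).\tag{4.6}$$

*Proof.* Without an intruder, the particle of $s$ has been alone in $B(s,2^{k+3D})$ since step $k-K_1$. Its position was fixed by then, and it is awake during steps $k-D',\dots,k$.

The wires that it meets in those steps were created before step $k-K_1$, at distance at least $2^{k-D'-1}$ from $s$. By locality, they are independent of the history of $s$ up to step $k-K_1$. We bound their contributions to the load and to $\mathcal E-\tau^{-1}\|\nabla w\|^2$, recalling that $|\hat w|\le C2^{-k}$.

- Mergers contribute at most $C\sum_{l\le k}\mu_l$ in mean.
- Pairs from steps $l>k-2m$ contribute $O(mp^2)$ in mean.
- Consider a wire (W2) from a step $l\le k-2m$. The test vector differs by at most $C2^{-m}2^{-k}$ on its two coordinates, unless the wire is within $C2^{k-m}$ of the boundary of the annulus. These wires contribute $O(2^{-m})$ in mean. So do the terms that involve only the $w_B$.
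- The wires (W3) from steps $l\le k-2m$ contribute $\sum_Bw_B^{\mathsf T}M_Bw_B$ to the energy, and at most $C4^{-k}\sum_B\operatorname{tr}M_B$ to the load.

For each $l$, the matrices $M_B$ are identically distributed and have finite range of dependence. By the $L^2$ bound in Lemma 4.1, the last two sums differ from their means by at most
$$\sum_{l\le k-2m}C2^{-(k-l-m)}=O(2^{-m})\qquad\text{in }L^2 .$$

Thus there is a variable $\mathcal R'$, of conditional mean at most $Ce_k$, such that all these loads are at most $C\bar\kappa_k+\mathcal R'$. At step $k$, moreover,
$$\mathcal E\le(\tau^{-1}+\bar\kappa_k)\frac{2\pi}{\log2}+C_02^{-k}+\mathcal R' .$$

If $\mathcal R'\le\frac12$, all the smoothings take place. The particle is then a cardioid, and survives with probability $e^{-\nu^2/\mathcal E}$. The function $e^{-1/\mathcal E}$ is increasing and Lipschitz in $\mathcal E$. So $\mathcal R=C\mathcal R'$ has the required properties. Together with (4.3), this gives (4.6). ∎

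**No information in Theorem 1.1(a).** Take $k_*=0$. Then $\mu_l\le C\hat\rho_l^2$, and (4.6) reads
$$\rho_{k+1}\le(2^{2-\alpha}+C2^{-k})\rho_k+C\hat\rho_k\Big(\hat\rho_k+\sum_{l\le k}\hat\rho_l^2\Big).\tag{4.7}$$
Suppose that $pn^{2-\alpha}$ is small. Induction gives $\rho_k\le Cp\,2^{(2-\alpha)k}$ for $k\le\log_2n+C$. Indeed, under this bound the relative errors coming from the last term sum to $O(pn^{2-\alpha})$. By (4.4), $I\le Cpn^{2-\alpha}\to0$.

**Positivity of $p_c$.** Let $\alpha>2$ and let $p$ be small. Then (4.7) gives $\rho_k\le Cp\,2^{-(\alpha-2)k/2}$ by induction. Thus $\limsup_nI\le Cp^2$, which excludes reconstruction for $f=-\Delta H$.

### 4.6. The flow

We now work in the window, under (4.5), and with $k\le k_*$. We call an error term **negligible** if its sum over these steps is $o(p)$.

**Lemma 4.3.** *Fix $C_1\ge K_1$. Consider two sample points at distance between $2^{k-C_1}$ and $2^{k+C_1}$, both alive at step $k-2C_1$. Call them disturbed if, between that step and step $k$, either a third particle is within $2^{k+2C_1}$ of them, or one of their particles meets a load above $\sqrt p$ before they merge or pair. Disturbed pairs have density $O(p^{5/2})$.*

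*Proof.* Go back a further large constant number of steps. Suppose that three particles are then in the neighbourhood. By separation, one of them is at distance at least $c2^k$ from both points. Going back once more makes the three survival events independent. So this case has density $O(p^3)$.

Otherwise, all wires met by the two particles are old ones, created at distance at least $c2^k$ from both. This is where we use that $w_i$ is flat near the other particle. These wires are independent of the two histories at the earlier step. Their mean load is at most $C\sum_l\hat\rho_l^2+O(2^{-m})=O(p)$. Markov's inequality concludes. ∎

Let $c_k$ be the density of awake clean particles. Let $h_k$ be that of unmerged cardioids of order at least $2$, and $m_k$ that of alive points which have merged. For $k\ge k_1$, all remaining alive points have density $O(p^2)$.

**Only clean particles matter.** Lemma 4.2 gives $h_{k+1}\le h_k/2+O(p^2)$. Hence $\sum h_k=O(p)$.

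Suppose that two clean particles are within $2^{k+3}$ of each other at step $k$. They were not paired when their distance was in the pairing range, so they are disturbed. It follows that
$$\mu_k\le Cp\,(m_{k-C}+h_{k-C})+O(p^{5/2}).$$
Applying Lemma 4.2 to the points that merged before step $k-2K_1$, we get
$$m_{k+1}\le(1+Cp+C2^{-k})m_k+Cp\,m_{k-2K_1}+C\sum_{k-2K_1\le l\le k}\mu_l .$$
The first $O(1)$ steps contribute $O(p^2)$. By Grönwall's lemma, both $m_k$ and $\sum\mu_l$ are $O(p^{3/2})$. In particular, $e_k=o(p)$.

**The density of pairs.** Take two points at distance in $[K2^k,2K2^k)$. Their states at step $k-K_1$ are independent, and the period of their law is much smaller than their distance.

Unless the two particles are disturbed, each is smoothed at every following step, and they are then paired. Each survives a step $l$ with probability $\frac14+O(2^{-l})+o(1)$, using its own coin. The same description relates $c_k$ to $c_{k-K_1}$. Up to a negligible error, and after averaging over a period, the pairs treated at step $k$ therefore have intensity
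$$(1+O(1/K))\,\tfrac12(c_k4^{-k})^2\,dx_1\,dx_2 .$$

We integrate over the pairing annulus. The quantity $\zeta_0$, summed over pairs, has density
$$(1+O(1/K))\,\tfrac\pi2\,c_k^2\log2 .\tag{4.8}$$
Similarly, Lemma 4.1 gives
$$\frac{\|\mathbb EM_{B_k}\|}{|B_k|}\le(1+O(1/K))\,\frac\pi{16}\,c_k^2\log2+\text{negligible}.\tag{4.9}$$

**The recursion.** Let $\Pi_k=O(p^2)$ be the density of pairs treated at step $k$. Let $\Pi'_k$ be the density, at step $k+D$, of the clean particles that they produce. By (4.2) and (4.8),
$$\Pi'_k\le2\Pi_k-(1-C_0/K)\,\tfrac\pi2\,c_k^2\log2+\text{negligible}.$$

An unpaired clean particle with no intruder is governed by Lemma 4.2. Those with an intruder have density $O(p^2)$. By Lemma 4.3, all but a negligible density of them survive with probability $\frac14+O(2^{-k})+o(1)$. Hence
$$c_{k+1}\le4q_k(c_k-2\Pi_k)+\Pi'_{k+1-D}+\text{negligible}.$$

Set
$$Y_k=\frac\pi2\Big(c_k+\sum_{k-D<l<k}\Pi'_l\Big),\qquad\eta=C_0/K .$$
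Since $\alpha\tau\to8\pi$, the last two bounds and (4.9) become
$$\begin{aligned}Y_{k+1}&\le Y_k\big(1+C_02^{-k}+(\varepsilon_k-(1-\eta)Y_k)\log2\big)+\text{negligible},\\ \varepsilon_k&\le2-\alpha+2(1+\eta)\log2\sum_{l\le k}Y_l^2+o(p).\end{aligned}\tag{4.10}$$
Before step $k_1$, a given sample point meets another one with probability $O(p)$. The initial conversion therefore gives $c_{k_1}\le(1+\eta)4pr_0^2$. Up to a change of $C_0$, this says that $Y_{k_1}\le(1+\eta)c_*p$.

### 4.7. Proof of Theorem 1.2(b)

The right-hand sides of (4.10) are increasing in the $Y_l$ and in $\varepsilon_k$, on the range $O(p)$. Measure $Y_k$ and $\varepsilon_k$ in units of $c_*p$, and let step $k$ correspond to time $c_*pk\log2$. On bounded time intervals, they are then bounded above, up to $o(1)$, by the solution of
$$\dot Y=\varepsilon Y-(1-\eta)Y^2,\qquad\dot\varepsilon=2(1+\eta)Y^2,\qquad(Y,\varepsilon)(0)=(1+2\eta,\mu).\tag{4.11}$$
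As long as this solution is bounded, we also recover (4.5) with a suitable $M$. This closes the induction.

*Suppose that $\Theta<\mathcal T(\mu)$.* For large $K$, the solution of (4.11) is bounded on a neighbourhood of $[0,\Theta]$. Take $k_*=\lceil\log_2n\rceil+C$. Then (4.4) gives $I=O(p)\to0$.

*Suppose that $\mu<-1$.* Let $a=1+O(\eta)$ be the positive root of $a^2+(1-\eta)a=2(1+\eta)$. Along (4.11), the quantity $u=\varepsilon+aY$ satisfies $\dot u=aYu$. For large $K$ we have $u(0)<0$. Hence $\varepsilon\le u(0)$ at all times, and $Y\to0$.

Given $\delta>0$, we can therefore choose $k_*=O(1/p)$ such that $\rho_l\le\delta p$ for $k_*-2K_1\le l\le k_*$. No pairs are formed afterwards. So, for some $c>0$ independent of $\delta$, (4.6) gives
$$\rho_{k+1}\le(1-cp)\rho_k+C\hat\rho_k\Big(\hat\rho_k+\sum_{k_*<l\le k}\hat\rho_l^2+o(p)\Big),\qquad k\ge k_* .$$
The constant $C$ does not depend on $k_*$. For small $\delta$, induction yields
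$$\rho_k\le2\delta p\,(1-cp/2)^{k-k_*}.$$
By (4.4), $I=O(p)$ uniformly in $n$. Together with (2.2), this proves the theorem. ∎

**End of the proof of Theorem 1.1.** Part (b) is Theorem 1.2 with $\mu=0$, together with monotonicity in $p$.

Only the asymptotic lower bound in (c) remains. Suppose that reconstruction held at parameters $(T_j,p_j)$ with $p_j\to0$ and $(2-\alpha_j)/c_*p_j\to\mu<-1$. We could then choose $n_j\to\infty$ with $R_{n_j}(f)\ge\frac12$, contradicting Theorem 1.2(b). Hence $p_c\sim(\alpha-2)/c_*$. Finally, $\alpha-2\sim2(T-2\sqrt\pi)/\sqrt\pi$. ∎

## 5. Open questions

We have not treated free boundary conditions, nor the boundary case $\Theta=\mathcal T(\mu)$. It would be interesting to know whether the exponent $2/3$ of Remark 1.3 persists at fixed $p$, and in particular at $p=1$. Our error terms are not explicit enough to reach $p=1$. So the bound $T^+_{rec}\le2\sqrt{2\pi}$, conjectured in [GS], does not follow from this work.

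## References

[AB] E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.* 30, 2020.

[AJ] J. Aru and J. Junnila. Reconstructing the base field from imaginary multiplicative chaos. arXiv:2006.05917.

[B+] F. Barratt, U. Agrawal, S. Gopalakrishnan, D. A. Huse, R. Vasseur and A. C. Potter. Field theory of charge sharpening in symmetric monitored quantum circuits. *Phys. Rev. Lett.* 129, 2022.

[CO] J. L. Cardy and S. Ostlund. Random symmetry-breaking fields and the XY model. *Phys. Rev. B* 25, 1982.

[Fa] P. Falco. Kosterlitz–Thouless transition line for the two dimensional Coulomb gas. *Comm. Math. Phys.* 312, 2012.

[FS] J. Fröhlich and T. Spencer. The Kosterlitz–Thouless transition in two-dimensional abelian spin systems and the Coulomb gas. *Comm. Math. Phys.* 81, 1981.

[GS] C. Garban and A. Sepúlveda. Statistical reconstruction of the Gaussian free field and KT transition. arXiv:2002.12284.

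[HW] P. Hartman and G. S. Watson. "Normal" distribution functions on spheres and the modified Bessel functions. *Ann. Probab.* 2, 1974.

[JM] S. Janson and E. Mossel. Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.* 32, 2004.

[LL] G. F. Lawler and V. Limic. *Random Walk: A Modern Introduction.* Cambridge University Press, 2010.

[OA] OpenAI. BKT universality for height and planar spin fields. Preprint, github.com/openai/math, 2026.

[PW] Y. Polyanskiy and Y. Wu. Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195.

[T+] V. Temkin, Z. Weinstein, R. Fan, D. Podolsky and E. Altman. Charge-informed quantum error correction. arXiv:2512.22119.
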